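\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\def\real{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\R{\mathcal{R}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Simplex Trimming: A Manifoldron with Few Neighbors Needs $2^{(1/2+o(1))D^2}$ Uniform Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Manifoldron triangulates each class and keeps the simplices whose vertices are pairwise $k$-nearest neighbors. Its universal approximation argument, however, trims by distance rather than by the number of neighbors. We determine the sample cost of trimming by neighbors, for noiseless uniform data in the $D$-dimensional unit cube and targets without thin parts. For $D\le k\le 2^D$, and with Euclidean or nearest-vertex distance to the envelopes, the number of samples needed to locate the decision boundary within $\epsilon$ is
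$\epsilon^{-D}\max\{1,k_D/k\}^D$, where $k_D=2^{D/2}e^{\frac12\sqrt{D\ln D}}$,
up to a logarithm and a factor $\exp(o(D^{3/2}\sqrt{\ln D}))$. At fixed accuracy and with subexponential $k$, this is $2^{(1/2+o(1))D^2}$, whereas the nearest neighbor rule needs only $2^{\mathcal O(D\ln D)}$ samples. The barrier persists under every triangulation and every $\ell_p$ metric. We also show that, for any generic training set in high dimension, the small surviving simplices fill half of the cube only if $k\ge 2^{0.326D}$. Random training sets achieve this with $k=2^{D/2+o(D)}$, and a smaller exponent would improve Minkowski's sphere packing bound exponentially.
\end{abstract}

\section{Introduction}

Non-parametric classifiers build decision regions from the training samples themselves. The Manifoldron of Wang \textit{et al.} \cite{wang} does so geometrically. It computes a Delaunay triangulation of each class, removes the simplices whose vertices are not among one another's $k$ nearest neighbors, and uses the envelope of what remains for prediction. Its main guarantee \cite[Proposition 1]{wang} says that the decision boundary is recovered to a given accuracy once the sample size exceeds some number $n^*$.

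That guarantee leaves the role of $k$ unexplained. The argument in \cite{wang} declares two samples neighbors when their distance is below a cutoff. The algorithm instead presets their number, with $k=14$ by default. The authors also observe that fewer test points fall inside the envelopes as the dimension $D$ grows. How small can $n^*$ be for a given $k$, and can another triangulation, metric, or training set help?

In this paper, we show that for uniform data and few neighbors, $n^*$ is exponential in the \emph{square} of the dimension. The cause is that $D+1$ points at pairwise distances at most $L$ lie in a ball of radius $L/\sqrt2$. If a ball of radius $L$ holds about $k$ samples, the smaller ball holds about $k2^{-D/2}$. A surviving simplex requires $D$ further samples to fall near a given one in this way, which has probability roughly $(k2^{-D/2})^D$. Thus trimming can delete an entire class long after the samples have become dense in it.

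\textbf{Main contributions.} (i) For uniform data and targets without thin parts, we give lower and upper bounds on $\ln n^*$ that agree in the terms of order $D^2$ and $D^{3/2}\sqrt{\ln D}$ (Proposition \ref{prop:main}). (ii) We show that the barrier holds for every triangulation and every norm of moderate distortion, and that it can produce error $1/2$ (Proposition \ref{prop:empty}). (iii) For arbitrary generic training sets, we bound from below, in terms of the sphere packing density, the number of neighbors needed to fill half of the cube with small simplices (Proposition \ref{prop:cover}).

\section{Related Work}

Our results touch two bodies of work.

\textbf{Geometric classifiers and random graphs.} The approximation argument of \cite{wang} follows the analysis of nearest neighbor methods in \cite{chen}, and our upper bound keeps its scheme of placing samples in many small balls. Belkin \textit{et al.} \cite{belkin} study the risk of interpolation on an untrimmed triangulation. Cliques of random geometric graphs have been counted in fixed dimension \cite{penrose}, on high-dimensional spheres \cite{devroye}, and for fixed clique size in high-dimensional cubes \cite{erba}. Here the clique size grows with the dimension, and the clique must also be a Delaunay simplex. The factor $\sqrt2$ above comes from Jung's theorem. To our knowledge, neither the resulting sample complexity nor the second-order volume estimate in Lemma \ref{lem:volume} has appeared before.

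\textbf{Neighborhood systems and packings.} Miller \textit{et al.} \cite{miller} bound the overlap of $k$-nearest-neighbor balls by $k$ times the kissing number. Elekes \cite{elekes} and B\'ar\'any and F\"uredi \cite{barany} show that the convex hull of few points fills little of a ball. These two kinds of estimates already yield exponential lower bounds on $k$, and the numerical exponent $0.326$ can be reached that way. That route cannot reach the exponent $1/2$, because the kissing number is exponential. Proposition \ref{prop:cover} replaces the kissing number by the packing density. Its proof passes through Minkowski arrangements \cite{boroczky}, in which no ball contains the center of another.

\section{Manifoldron}

\subsection{The Model}

Let $Q=[-\frac12,\frac12]^D$. A target is a measurable $g:Q\to\{0,1\}$, with class regions $\R_c=g^{-1}(c)$ and decision boundary $\mathcal H(g)=\overline{\R_0}\cap\overline{\R_1}$. The points within distance $\epsilon$ of $\mathcal H(g)$ form $\mathcal H_\epsilon(g)$. Training sets are \emph{generic}: they are in general position and have distinct pairwise distances. Random training sets are generic almost surely.

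\textbf{Triangulation and trimming.} Each class is given its Delaunay triangulation. The \emph{neighbors} of a sample are the $k$ closest other samples of its class, or all of them if there are fewer. Under the \emph{mutual rule}, a $D$-simplex survives if any two of its vertices are neighbors of each other. Under the \emph{one-sided rule}, it suffices that one of any two vertices is a neighbor of the other. All our results hold for both rules.

Under either rule, the vertex of a surviving simplex whose $k$-th neighbor is farthest has all the other vertices as neighbors. In particular, nothing survives when $k<D$.

\textbf{Prediction.} Let $\mathcal S_c$ be the union of the surviving $D$-simplices of class $c$. Its envelope is the union of the facets that belong to exactly one of them. The output $\tilde g(x)$ is $c$ if $x\in\mathcal S_c$. Outside both complexes, it is the class of the closest envelope. Ties are broken arbitrarily, and a class with $\mathcal S_c=\varnothing$ is never predicted.

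The distance to an envelope may be either the Euclidean distance to it or the distance to its closest vertex, which is the point2point rule of \cite{wang}. That paper also considers distances to the hyperplanes spanned by the facets. Our lower bounds cover this variant too, but we do not claim the upper bound on $n^*$ for it.

\subsection{Notation and Tools}

We write $B(x,r)$ for an open Euclidean ball and $\omega_D$ for the volume of the unit ball. Put
\[
k_D=2^{D/2}e^{\frac12\sqrt{D\ln D}},\qquad \Lambda=D^{3/2}\sqrt{\ln D}.
\]
Throughout, $D$ is sufficiently large, and the $o(\cdot)$ terms in our statements depend only on $D$. Stirling's formula gives $\omega_D=(2\pi e/D)^{D/2}e^{\mathcal O(\ln D)}$. A binomial or Poisson variable of mean $\lambda$ is at most $\lambda/2$ with probability at most $e^{-\lambda/8}$. We also use the following facts.

\textbf{Rearrangement} \cite{bll}. For nonnegative functions $f_j$ on $\real^D$ and reals $a_{ji}$, the integral $\int\prod_j f_j(\sum_i a_{ji}x_i)\prod_i dx_i$ does not decrease when every $f_j$ is replaced by its symmetric decreasing rearrangement.

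\textbf{Gaussian inequalities} \cite{ledoux,davidson,sidak}. An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. It deviates by at least $t$ in a given direction from its mean, or from its median, with probability at most $e^{-t^2/(2L^2)}$. A standard Gaussian $m\times D$ matrix has expected operator norm at most $\sqrt m+\sqrt D$. By \v Sid\'ak's inequality, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.

\textbf{Circumsphere coordinates} \cite[Theorem 7.3.1]{sw}. Write $x_i=y+Ru_i$ for $0\le i\le D$, with unit vectors $u_i$. Let $W(u)=|\det(u_1-u_0,\dots,u_D-u_0)|$. If $du$ is the law of $D+1$ independent uniform unit vectors, then
\begin{equation}\label{eq:miles}
dx_0\cdots dx_D=(D\omega_D)^{D+1}\,W(u)\,R^{D^2-1}\,dy\,dR\,du .
\end{equation}

\textbf{Widths and caps.} Let $\theta$ be a uniform unit vector. Urysohn's inequality \cite{schneider} states that a compact convex set $C$ has $\vol(C)\le\omega_D(\E\max_{x\in C}\langle\theta,x\rangle)^D$. For $|x|\le1$ and $0\le t\le1$,
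\begin{equation}\label{eq:cap}
\Prob(\langle\theta,x\rangle>t)\le(1-t^2)^{(D-1)/2},
\end{equation}
because $1-\theta_1^2$ has law $\mathrm{Beta}(\frac{D-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{D-1}2,1)$.

\section{Limits of the Manifoldron}

We first determine how many random samples the Manifoldron needs. We then ask how much of a class its simplices can fill when the samples are placed freely.

\subsection{Sample Complexity of Boundary Approximation}

\begin{definition}[thick target]
A target is $\epsilon$-thick if, for $c=0,1$, every point of $\R_c$ is within $\epsilon/8$ of the center of a ball of radius $\epsilon/(8D)$ contained in $\R_c$.
\end{definition}

\begin{assumption}\label{ass}
The $n$ samples are independent, uniform on $Q$, and labeled by $g$.
\end{assumption}

\begin{definition}[sample complexity]
Let $n^*=n^*(D,k,\epsilon,\delta)$ be the least integer such that, for every $\epsilon$-thick $g$ and every $n\ge n^*$, we have $\tilde g=g$ on $Q\setminus\mathcal H_\epsilon(g)$ with probability at least $1-\delta$.
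\end{definition}

Agreement outside $\mathcal H_\epsilon(g)$ is the property behind both conclusions of \cite[Proposition 1]{wang}.

\begin{prop}[sample complexity]\label{prop:main}
Under Assumption \ref{ass}, let $D\le k\le2^D$, $0<\epsilon\le\frac18$ and $0<\delta\le\frac12$. With $N=\epsilon^{-D}\max\{1,k_D/k\}^D$,
\[
Ne^{-o(\Lambda)}\ \le\ n^*\ \le\ Ne^{o(\Lambda)}\ln\frac1{\epsilon\delta}.
\]
In particular, $n^*=2^{(1/2+o(1))D^2}$ when $\epsilon,\delta$ are fixed and $D\le k=2^{o(D)}$.
\end{prop}

The lower bound comes from a more general statement. Say that a norm has distortion at most $A$ if its unit ball lies between two origin-centered Euclidean balls whose radii have ratio $A$. Every $\ell_p$ norm, $1\le p\le\infty$, has distortion at most $\sqrt D$.

\begin{prop}[empty complex]\label{prop:empty}
Under Assumption \ref{ass}, let $\R_1$ be a union of open balls of radius $a$, and let $V=\vol(\R_1)$. Compute neighbors in a norm of distortion at most $A$. If $k\ge D$ and $n\ge80kD\,(DA^2/a)^D/\omega_D$, then, whatever triangulation of the samples is used,
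\[
\Prob(\mathcal S_1\ne\varnothing)\le nV\,(k/k_D)^D\,e^{o(\Lambda)}.
\]
\end{prop}

For example, take $a=1/(8D)$ and the rounded cube $\R_1=(1-4a)Q+B(0,a)$, whose volume lies between $1/2$ and $4/5$. Let $k=2^{o(D)}$ and $n=\lfloor2^{\gamma D^2}\rfloor$, with $0<\gamma<\frac12$ fixed. For any $\ell_p$ metric and any triangulation, all of $\R_1$ is then misclassified with probability tending to one.

Proof sketch: Lemma \ref{lem:volume} bounds the volume of the configurations that can pass the neighbor test, and Proposition \ref{prop:empty} follows by counting. Lemma \ref{lem:exist} produces surviving Delaunay simplices at the matching rate. One such simplex in each of many small balls is enough for correct prediction.

\begin{lemma}\label{lem:volume}
Let $K\subset\real^D$ be an origin-symmetric convex body, and put $x_0=0$. Let $\Phi(K)$ be the volume of the set of $(x_1,\dots,x_D)$ with $x_i-x_j\in K$ for all $0\le i<j\le D$. Then
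\[
\Phi(K)\le\big(\vol(K)/k_D\big)^De^{o(\Lambda)}.
\]
\end{lemma}

\begin{proof}
By rearrangement and scaling, we may take $K$ to be the Euclidean ball of radius $\sqrt{2D}$. The claim becomes
\begin{equation}\label{eq:goal}
\Phi(K)\le(2\pi e)^{D^2/2}e^{-\Lambda/2+o(\Lambda)}.
\end{equation}
Define the slack of a pair by $s_{ij}=(2D-|x_i-x_j|^2)/(2\sqrt D)$, so that the constraints read $s_{ij}\ge0$. Let $\bar s$ be the mean slack and $\bar x$ the centroid. Then
\begin{equation}\label{eq:inertia}
\sum_{i=0}^D|x_i-\bar x|^2=\frac1{D+1}\sum_{i<j}|x_i-x_j|^2=D^2\Big(1-\frac{\bar s}{\sqrt D}\Big).
\end{equation}
Fix $0<\eta<\frac14$, and put $z_0=(1-2\eta)\sqrt{\ln D}$ and $z=(1-\eta)\sqrt{\ln D}$.

\textit{Step 1: large mean slack.} The left side of \eqref{eq:inertia} is a quadratic form in $D^2$ variables with determinant $(D+1)^{-D}$. The configurations with $\bar s>z_0$ therefore have volume at most
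\begin{equation}\label{eq:large}
(D+1)^{D/2}\,\omega_{D^2}\big(D^2(1-z_0/\sqrt D)\big)^{D^2/2}
\le(2\pi e)^{D^2/2}e^{-(1/2-\eta)\Lambda+\mathcal O(D\ln D)}.
\end{equation}

\textit{Step 2: reduction to a Gaussian estimate.} Now let $x_0,\dots,x_D$ be independent standard Gaussian vectors. Let $\mathcal A$ be the event that all slacks are nonnegative and $\bar s\le z_0$. We will show that
\begin{equation}\label{eq:rare}
\Prob(\mathcal A)\le e^{-\Lambda}.
\end{equation}
To see that this suffices, let $\Phi'$ be the part of $\Phi(K)$ with $\bar s\le z_0$. Translate these configurations so that the centroid ranges over $B(0,\frac12)$. This gives a subset of $\mathcal A$ of volume $\Phi'\omega_D2^{-D}$. On it, \eqref{eq:inertia} gives $\sum_i|x_i|^2\le D(D+1)$, so the Gaussian density is at least $(2\pi e)^{-D(D+1)/2}$. Hence \eqref{eq:rare} implies $\Phi'\le(2\pi e)^{D^2/2}e^{-\Lambda+\mathcal O(D\ln D)}$. Since $\eta$ is arbitrary, adding \eqref{eq:large} yields \eqref{eq:goal}.

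\textit{Step 3: splitting the points.} Let $m=\lfloor D/2\rfloor$. On $\mathcal A$, averaging over all $m$-subsets gives an index set $I$ of size $m$ for which the mean slack on $I\times I^c$ is at most $z_0$. Since $z_0/z\le1-\eta$, Markov's inequality gives $J\subset I^c$ with $|J|\ge\eta D/2$ such that
\begin{equation}\label{eq:column}
\min_{i\in I}s_{ij}\ge0\quad\text{and}\quad\frac1m\sum_{i\in I}s_{ij}\le z
\end{equation}
for every $j\in J$. There are at most $3^{D+1}$ choices of $(I,J)$. We fix one and bound the probability of \eqref{eq:column}.

Let $X$ be the $m\times D$ matrix whose rows are the $x_i$, $i\in I$, minus their average. Obtain $X'$ from $X$ by lowering to $4\sqrt D$ all singular values above that level. Then $\|X-X'\|_F$ is the Frobenius distance from $X$ to the matrices of operator norm at most $4\sqrt D$. It is a $1$-Lipschitz function of $(x_i)_{i\in I}$, and it vanishes with probability at least $\frac12$ because $\E\|X\|\le2\sqrt D$. The function $m^{-1/2}\sum_i|X_i|$ of the rows is also $1$-Lipschitz, with mean $(1-o(1))\sqrt{mD}$.

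Apply concentration to both functions with deviation $D^{4/5}$. Except with probability $2\exp(-D^{8/5}/2)$, the numbers $\sigma_i=|X'_i|/\sqrt D$ have average
\[
\bar\sigma\ge1-o(1)-2D^{4/5}/\sqrt{mD}=1-o(1).
\]
Condition on $(x_i)_{i\in I}$ with this property.

\textit{Step 4: the cost of one index $j\in J$.} Under \eqref{eq:column}, the vector with entries $s_{ij}-\frac1m\sum_{l\in I}s_{lj}+z$, $i\in I$, is nonnegative. The term $|x_j|^2$ cancels, so this vector equals $b+Xx_j/\sqrt D$, where $b$ is fixed and its entries have average $z$.

Since $0\preceq X'X'^\top\preceq XX^\top$, this vector has the law of $b+w+X'\xi/\sqrt D$. Here $\xi$ is standard Gaussian, and $w$ is an independent centered Gaussian vector with covariance $(XX^\top-X'X'^\top)/D$. The rows of $X$ sum to zero, and hence so do the entries of $w$.

Condition on $w$, and let $F(\xi)$ be the Euclidean norm of the negative part of $b+w+X'\xi/\sqrt D$. This function is $4$-Lipschitz. For a standard normal $\zeta$, the map $(\beta,\sigma)\mapsto\E(\beta+\sigma\zeta)_-^2$ is jointly convex. By Jensen's inequality,
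\[
\E F^2\ge m\,\E(z+\bar\sigma\zeta)_-^2\ge m\,\Prob(\bar\sigma\zeta\le-z-1)\ge D^{1-(1-\eta)^2/2-o(1)}\ge D^{(1+\eta)/2}.
\]
Since $\operatorname{Var}F\le16$, concentration gives $\Prob(F=0)\le\exp(-(D^{(1+\eta)/2}-16)/32)$.

The $x_j$, $j\in J$, are independent. Therefore, for some $c_\eta>0$,
\[
\Prob(\mathcal A)\le3^{D+1}\Big(2e^{-D^{8/5}/2}+e^{-c_\eta D^{(3+\eta)/2}}\Big),
\]
which proves \eqref{eq:rare} for large $D$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:empty}]
Let $K$ be the origin-centered ball of the given norm with volume $80kD/n$. Choose $\rho$ with $B(0,\rho)\subset K\subset\overline{B(0,A\rho)}$. The hypothesis on $n$ gives $\rho\le a/(DA^2)$.

We first show that a quarter of $x+K$ lies in $\R_1$ for every $x\in\R_1$. Choose a ball $B(x+s\nu,a)\subset\R_1$ with $|\nu|=1$ and $0\le s<a$. If $h\in K$ and $\langle h,\nu\rangle>\rho/(2D)$, then $|h|<a$ and
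\[
|h-a\nu|^2<A^2\rho^2-a\rho/D+a^2\le a^2.
\]
By convexity $|h-s\nu|<a$, so $x+h\in\R_1$.

Let $\alpha$ be the area of $K\cap\nu^\perp$. By symmetry and Brunn's theorem, no parallel section is larger. Since $K$ contains the double cone over this section with apexes $\pm\rho\nu$, we have $\vol(K)\ge2\rho\alpha/D$. The slab $|\langle h,\nu\rangle|\le\rho/(2D)$ thus contains at most half of $K$. At least a quarter of $K$ lies on each side of it, as required.

Given a class-$1$ sample $x$, the number of other class-$1$ samples in $x+K$ is therefore binomial with mean at least $10kD$. It is below $k$ with probability at most $e^{-D^2}$. So, except with probability $nVe^{-D^2}$, every class-$1$ sample $x$ has all its neighbors in $x+K$.

In that case, the vertices of a surviving simplex have all their differences in $K$. The expected number of such $(D+1)$-tuples is at most $nV\cdot n^D\Phi(K)$. By Lemma \ref{lem:volume},
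\[
\Prob(\mathcal S_1\ne\varnothing)\le nV\Big(e^{-D^2}+(80kD/k_D)^De^{o(\Lambda)}\Big).
\]
The claim follows because $e^{-D^2}\le k_D^{-D}$ and $(80D)^D=e^{o(\Lambda)}$.
\end{proof}

\begin{lemma}\label{lem:exist}
Let $k\ge D$, and consider a Poisson process of intensity $1/\omega_D$ in $B(0,3)$. There is an event of probability
\[
p\ge\min\{1,k/k_D\}^De^{-o(\Lambda)}
\]
on which $B(0,1)$ contains a Delaunay simplex that survives the mutual rule, whatever points are added outside $B(0,3)$.
\end{lemma}

\begin{proof}
Let $\tau=\sqrt{\ln D}/(\sqrt D-D^{1/3})$. Take independent uniform unit vectors $u_0,\dots,u_D$, and let $\mathcal U$ be the event that $|\langle u_i,u_j\rangle|\le\tau$ for all $i\ne j$.

Expose the vectors in order, writing $u_j=\xi/|\xi|$ with $\xi$ standard Gaussian. By \v Sid\'ak's inequality, $|\langle\xi,u_i\rangle|\le\sqrt{\ln D}$ holds for all $i<j$ with probability at least $(1-D^{-1/2})^D\ge e^{-2\sqrt D}$. Also, $|\xi|<\sqrt D-D^{1/3}$ has probability at most $\exp(-(D^{1/3}-1)^2/2)$. Each step thus succeeds with probability at least $e^{-3\sqrt D}$, and $\Prob(\mathcal U)\ge e^{-3D^{3/2}}$.

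Next, $W=h_1\cdots h_D$, where $h_j$ is the distance from $u_j$ to the affine hull of its predecessors. This hull lies in a hyperplane, and a coordinate of $u_j$ has density at most $D$ on $[-1,1]$. So the conditional mean of $h_j^{-1/2}$ is at most $4D$, and $\E W^{-1/2}\le(4D)^D$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
\E[W\mathbf 1_{\mathcal U}]\ge\Prob(\mathcal U)^3\big(\E W^{-1/2}\big)^{-2}\ge e^{-o(\Lambda)}.
\end{equation}

Define $R_0$ and $L$ by
\[
R_0^D=\frac{\min\{1,\,k(2+2\tau)^{-D/2}\}}{4(D+1)^2},\qquad L=R_0\sqrt{2+2\tau}.
\]
Then $R_0<1-1/D$, $L\le2$ and $L^D\le k/(4(D+1)^2)$. Since $\tau D=(1+o(1))\sqrt{D\ln D}$, we also have $R_0^{D^2}\ge\min\{1,k/k_D\}^De^{-o(\Lambda)}$. Our event consists of three requirements.

(i) The ball $B(0,1)$ contains exactly $D+1$ points. This has probability $e^{-1}/(D+1)!$.

(ii) Their circumsphere coordinates satisfy $|y|\le1/D$, $R\le R_0$ and $u\in\mathcal U$. By \eqref{eq:miles}, the conditional probability is $(\omega_D/D)R_0^{D^2}\,\E[W\mathbf 1_{\mathcal U}]$. The circumball then lies in $B(0,1)$, so the points span a Delaunay simplex. Its diameter is at most $L$.

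(iii) At most $k-D$ further points lie within distance $L$ of these vertices. The expected number of such points is at most $(D+1)L^D\le k/(4(D+1))\le(k-D+1)/4$. So the conditional probability is at least $3/4$.

Under (i)--(iii), each vertex has at most $k$ other points within distance $L$, and these include all the other vertices. Hence the simplex survives. Multiplying the three probabilities and using \eqref{eq:holder} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Put $r=\epsilon/(8D)$.

\textit{Lower bound.} Let $\R_1=B(0,2\epsilon)$. This target is $\epsilon$-thick. Indeed, a point within $r$ of the sphere can be moved radially by at most $r$ to a suitable center, and a point within $r$ of $\partial Q$ can be moved inward by at most $r\sqrt D$. The origin lies outside $\mathcal H_\epsilon(g)$ and is misclassified whenever $\mathcal S_1=\varnothing$. The volume $V$ of $\R_1$ satisfies $1/V=\epsilon^{-D}e^{\mathcal O(D\ln D)}$.

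For $n=\lfloor1/(4V)\rfloor$, there is no class-$1$ sample with probability at least $3/4$. Hence $n^*>1/(4V)$.

Now write the bound of Proposition \ref{prop:empty} as $nVq$, where $q=(k/k_D)^De^{o(\Lambda)}$. If $1/q\ge400kD^{D+1}$, then $n=\lfloor1/(4Vq)\rfloor$ meets its hypothesis with $A=1$ and $a=2\epsilon$, and so $n^*>1/(4Vq)$. Otherwise $1/q\le e^{\mathcal O(D\ln D)}$, and the first bound suffices. In both cases, $n^*\ge Ne^{-o(\Lambda)}$.

\textit{Upper bound.} For each class, take a maximal $(\epsilon/8)$-separated set of points $y$ with $B(y,r)\subset\R_c$. Call these balls \emph{test balls}. They are disjoint, so there are at most $1/(\omega_Dr^D)$ of them. By thickness, every point of $\R_c$ has an entire test ball of class $c$ within distance $3\epsilon/8$.

Suppose that every test ball contains at least $k+1$ samples and a surviving simplex. Then each sample has its neighbors within $3\epsilon/8$, so all surviving simplices have diameter at most $3\epsilon/8$.

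Let $x\in\R_c\setminus\mathcal H_\epsilon(g)$. Its distance to $\R_{1-c}$ exceeds $\epsilon$. So it is farther than $\epsilon$ from the vertices of $\mathcal S_{1-c}$, and farther than $5\epsilon/8$ from $\mathcal S_{1-c}$ itself. If $x\notin\mathcal S_c$, the closest point of $\mathcal S_c$ lies on the envelope and within $3\epsilon/8$ of $x$. An envelope vertex then lies within $3\epsilon/4$ of $x$. Thus $\tilde g(x)=c$ for either notion of distance.

It remains to estimate the probability of our supposition. Let $M=12^D/(p\,\omega_Dr^D)$, with $p$ from Lemma \ref{lem:exist}, and let $n\ge M$. Replace the sample by a Poisson process of intensity $n$ on $Q$, and put $s=(n\omega_D)^{-1/D}\le r/12$.

A maximal $6s$-separated subset of $B(y,r/2)$ gives at least $(r/(12s))^D=n/(pM)$ disjoint balls of radius $3s$ inside the test ball $B(y,r)$. After scaling by $1/s$, Lemma \ref{lem:exist} applies independently to each of them. So the test ball contains no surviving simplex with probability at most $e^{-n/M}$. Its number of samples has mean at least $12^Dn/M$, and hence is at most $k$ with probability at most $e^{-n/M}$.

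There are at most $M$ test balls. Also, the Poisson process has exactly $n$ points with probability at least $1/(e\sqrt n)$, and on that event it is a uniform sample. The failure probability under Assumption \ref{ass} is therefore at most $2e\sqrt n\,Me^{-n/M}$. This is below $\delta$ for all $n\ge10M\ln(M/\delta)$. Finally, $M\le Ne^{o(\Lambda)}$ and $\ln(M/\delta)=\mathcal O(D^2\ln\frac1{\epsilon\delta})$.
\end{proof}

The nearest neighbor rule is correct outside $\mathcal H_\epsilon(g)$ as soon as every test ball contains one sample. This takes only $\epsilon^{-D}e^{\mathcal O(D\ln D)}\ln\frac1{\epsilon\delta}$ samples, without the factor $(k_D/k)^D$.

\subsection{Link to Sphere Packing}

A designed training set can keep simplices alive with $k=D$, by placing the samples in isolated groups of $D+1$. We show that no design lets small simplices fill much of a class unless $k$ is exponential.

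\begin{definition}
Let $k_{\rm fill}(D)$ be the least $k$ for which some generic finite subset of $Q$, treated as one class, has surviving simplices of diameter at most $1/D$ that cover half of the volume of $Q$. Let $\Delta_D$ be the maximal density of a packing of equal balls in $\real^D$.
\end{definition}

\begin{prop}[arbitrary training sets]\label{prop:cover}
With Euclidean neighbors,
\[
\Big(1+\tfrac14\Delta_D^{-2/D}\Big)^{D/2}2^{-o(D)}\ \le\ k_{\rm fill}(D)\ \le\ \Big\lceil2^{D/2}e^{2\sqrt{D\ln D}}\Big\rceil .
\]
The lower bound holds for every triangulation.
\end{prop}

The bound $\Delta_D\le2^{-(0.599-o(1))D}$ of \cite{kl} gives $k_{\rm fill}(D)\ge2^{0.326D}$ for large $D$. If Minkowski's bound $\Delta_D\ge2^{-D}$ has the correct exponent, then $k_{\rm fill}(D)=2^{D/2+o(D)}$.

Proof sketch: Each surviving simplex lies in the convex hull of one neighborhood, and this hull is a small part of the neighborhood's ball. Lemma \ref{lem:pack} bounds the total volume of these balls. For the upper bound, random samples suffice.

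\begin{lemma}\label{lem:pack}
Consider finitely many balls $B(v,r_v)$, each containing at most $k$ of the other centers, and let $U$ be their union. Then
\[
\sum_v\vol B(v,r_v)\le16e^2\lceil D\ln D\rceil\,(k+1)\,2^D\Delta_D\,\vol(U).
\]
\end{lemma}

\begin{proof}
First let $T$ be a finite $\rho$-separated set, and let $U_T=T+B(0,\rho)$. We use the classical thinning idea of Mat\'ern. Translate $T$ by the points of a Poisson process of intensity $1/\vol(U_T)$. Delete every point that is closer than $\rho$ to another translate. Each point remains with probability $1/e$, and the remaining points are the centers of a packing of radius $\rho/2$. Hence
\begin{equation}\label{eq:single}
|T|\,\omega_D\rho^D\le e\,2^D\Delta_D\vol(U_T).
\end{equation}

Now select each given center independently with probability $1/(k+1)$. Retain a selected center if its ball contains no other selected center. Each center is retained with probability at least $1/(e(k+1))$. So some subfamily carries at least this fraction of the total volume and satisfies $|v-v'|\ge\max\{r_v,r_{v'}\}$ for distinct centers.

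Put $\beta=1-1/D$, and replace $r_v$ by the largest integer power $\rho_v$ of $\beta$ with $\rho_v\le\beta r_v$. This loses a volume factor of at most $\beta^{-2D}\le16$. Group the balls by their exponents modulo $\lceil D\ln D\rceil$, and keep the group of largest total volume.

Within this group, $\rho_{v'}<\rho_v$ implies $\rho_{v'}\le r_v/D$, and hence $\rho_v+\rho_{v'}\le r_v\le|v-v'|$. Balls of different radii are thus disjoint subsets of $U$. Summing \eqref{eq:single} over the radii proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cover}]
\textit{Lower bound.} Let $r_v$ be the smaller of $1/D$ and the distance from $v$ to its $k$-th neighbor, which is infinite if there is none. Let $C_v$ be the convex hull of $v$ and its neighbors within distance $r_v$. As noted in Section III, one vertex of a surviving simplex has all the others as neighbors. So every surviving simplex of diameter at most $1/D$ lies in some $C_v$.

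Define $t\ge0$ by $1-t^2=(kD)^{-2/(D-1)}$. The support function of $(C_v-v)/r_v$ is at most $1$ on unit vectors. By \eqref{eq:cap}, it exceeds $t$ in at most a $1/D$ fraction of directions. Urysohn's inequality gives $\vol(C_v)\le(t+1/D)^D\vol B(v,r_v)$.

The union of the balls has volume at most $(1+2/D)^D\le e^2$. If half of $Q$ is covered, Lemma \ref{lem:pack} therefore yields
\[
k\,(t+1/D)^D\,2^D\Delta_D\ge2^{-o(D)}.
\]
Put $\kappa=k^{2/D}$. Since $1\le4\Delta_D^{2/D}\le4$, there is nothing to prove if $\kappa>2$. Otherwise $(t+1/D)^2=1-1/\kappa+o(1)$. Raising the last display to the power $2/D$ gives $\kappa-1\ge\frac14\Delta_D^{-2/D}-o(1)$, as claimed.

\textit{Upper bound.} Let $k$ be the stated upper bound. Take a Poisson process of intensity $1/\omega_D$ in $\real^D$, and consider the Delaunay simplex containing the origin. By the Mecke formula \cite{sw} and \eqref{eq:miles}, its coordinates $(R,u)$ have density proportional to $R^{D^2+D-1}e^{-R^D}W(u)^2$. Given the simplex, the other points form a Poisson process outside its circumball. In particular, $\E R^D=D+1$.

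For independent uniform $u_i$, the vectors $a_i=(1,\sqrt D\,u_i)$ have squared norm $D+1$ and identity second-moment matrix. Moreover, $W^2$ is proportional to $G=\det(a_0,\dots,a_D)^2$. Writing $G$ as a product of squared heights gives
\[
\E G=(D+1)!,\qquad\E[G\mid a_0,a_1]\le(D-1)!\,(D+1)^2.
\]
So weighting by $W^2$ at most doubles the density of any pair $(u_i,u_j)$. By \eqref{eq:cap} and a union bound, all inner products are at least $-3\sqrt{(\ln D)/D}$ with probability $1-o(1)$.

On this event, the diameter $L$ satisfies $L^D\le R^D2^{D/2}e^{1.5\sqrt{D\ln D}}$. The number of other points within $L$ of a vertex, counted on this event, has expectation at most $(D+1)^22^{D/2}e^{1.5\sqrt{D\ln D}}=o(k-D)$. By Markov's inequality, the simplex survives the mutual rule with probability $1-o(1)$.

Fix a large $D$ and take $n$ uniform samples in $Q$. Around any interior point, the sample scaled by $(n\omega_D)^{1/D}$ converges to this Poisson process in total variation on bounded sets as $n\to\infty$. That a simplex is Delaunay and survives can be certified within a bounded set, whose unscaled diameter tends to zero. By Fatou's lemma, the expected volume covered by surviving simplices of diameter at most $1/D$ exceeds $1/2$ for large $n$.
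\end{proof}

\section{Discussion}

\subsection{Feature Bagging}

The experiments of \cite{wang} use $k=14$ and run each base model on four to seven features. Seven is also the largest $D$ with $2^{D/2}\le14$. This agreement is only suggestive, since our estimates are asymptotic and projected classes may overlap. Proposition \ref{prop:main} does give a statistical reason, apart from running time, to keep the dimension of each base model small.

\subsection{Limitations}

\begin{itemize}
\item \textbf{The data.} Propositions \ref{prop:main} and \ref{prop:empty} concern uniform data, the simplest case of the positive-density assumption in \cite{wang}. They do not address data concentrated near a low-dimensional manifold.
\item \textbf{The trimming rule.} The sample lower bound uses the neighbor test on every pair of vertices. It does not cover a rule that consults the neighbor list of only one vertex. The lower bound of Proposition \ref{prop:cover} does cover that rule, with the same proof.
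\item \textbf{The filling exponent.} We do not determine the exponent of $k_{\rm fill}(D)$ unconditionally. It lies between $0.326$ and $1/2$.
\end{itemize}

\section{Conclusion}

We have determined, to two orders in the exponent, how many uniform samples the Manifoldron needs on thick targets in high dimension. With $D\le k=2^{o(D)}$ neighbors and fixed accuracy, the answer is $2^{(1/2+o(1))D^2}$, and no change of triangulation or $\ell_p$ metric lowers it. The term of order $D^2$ disappears only when $k$ reaches $2^{D/2-o(D)}$. A designed training set could fill half of the cube with small simplices using exponentially fewer neighbors only if sphere packings exponentially denser than Minkowski's exist.

\end{document}
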